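\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\X}{\mb{X}}
\newcommand{\Y}{\mb{Y}}
\newcommand{\Z}{\mb{Z}}
\newcommand{\B}{\mb{B}}
\newcommand{\K}{\mb{K}}
\newcommand{\Samp}{\mb{S}}
\newcommand{\Xd}{\X^\bullet}
\newcommand{\PLL}{\mc{L}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\textup{tr}}
\newcommand{\diag}{\textup{diag}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Almost Sure Linear Convergence of Cyclic Descent for $l_0$ Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclic descent with exact entry updates is a simple method for minimizing the $l_0$ penalized Gaussian log-likelihood. Marjanovic and Hero proved its convergence under two assumptions on the iterates: that they are bounded, and that they do not switch support near ties. Later analyses of related $l_0$ problems avoid the second assumption by changing the algorithm. In this paper we remove both assumptions for the unchanged algorithm. Suppose the data have a density and the sample size $n$ is at least the dimension $p$. Then, with probability one, for every initial point and every cyclic order, the support is fixed after finitely many steps and the iterates converge linearly to a strict local minimizer. For Gaussian data with $n<p$ the same holds with high probability from the diagonal initial point, under an explicit lower bound on the tuning parameter. Here $p$ may be exponential in $n$. We also construct a positive definite input on which the algorithm oscillates forever, so the exceptional null set cannot be removed.
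\end{abstract}

\section{Introduction}

The zeros of the inverse covariance (precision) matrix of a Gaussian vector describe its conditional independence graph \cite{Dempster72}. A standard way to estimate this graph is to minimize a \textbf{P}enalized \textbf{L}og-\textbf{L}ikelihood (\textbf{PLL}). The $l_1$ penalty gives a convex problem \cite{FHT08}, at the price of shrinking the non-zero entries. The $l_0$ penalty does not shrink them, but makes the objective function discontinuous.

Marjanovic and Hero \cite{MH15} introduced a \textbf{C}yclic \textbf{D}escent (\textbf{CD}) algorithm for the $l_0$-PLL problem, in which each step minimizes the objective exactly over one entry. Their main result \cite[Theorem 5]{MH15} is convergence to a local minimizer under two assumptions. Assumption (A1) is that the iterates are bounded. Assumption (A2) concerns ties, where zero and a non-zero value are both optimal for an entry. It asks that, along subsequences approaching a tie, zero entries eventually stay zero and non-zero entries stay non-zero. Both are conditions on the whole infinite sequence of iterates, and no rate is given.

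Each assumption reflects a real difficulty. When the sample covariance is singular, the objective is unbounded below for every value of the tuning parameter. Near a tie, an exact update can move a fixed distance while gaining arbitrarily little. So neither a sufficient decrease inequality nor the uniqueness of coordinate minimizers used in \cite{Tseng01} is available.

Other work on $l_0$ problems deals with ties by altering the iteration. For least squares, Hazimeh and Mazumder \cite{HM20} prove finite support stabilization and an asymptotic linear rate after inserting \emph{spacer steps}. These are unpenalized sweeps, triggered by counting the visits to each support. Xu et al.\ \cite{XKST24} apply this device to the $l_0$ penalized likelihood of a Gaussian Bayesian network, assuming a positive definite sample covariance. Conservative step sizes \cite{DHM21} restore sufficient decrease but enlarge the set of fixed points, and \cite{PN15} selects coordinates at random. The recent block descent framework for precision matrices in \cite{Lauga26} treats continuous penalties and assumes bounded iterates. To our knowledge, \cite[Theorem 5]{MH15} is still the best guarantee for the original algorithm.

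In this paper we analyze that algorithm with no modification and no assumption on its iterates. For $n\geq p$ we prove that it almost surely identifies a support in finitely many steps and converges linearly. The main observation is that the length of a jump at a tie can be computed from the current iterate without knowing the data. Persistent switching therefore forces the sample covariance into a set of lower dimension. For $n<p$ we combine this with a likelihood bound that is uniform over graphs with up to order $n^2$ edges. Lastly, we show that (A2) cannot be dropped for \emph{every} input.

Sections \ref{sec:notation}, \ref{sec:problem} and \ref{sec:algorithm} set out the notation, the problem and the algorithm. The convergence theorems are in Section \ref{sec:convergence} and the examples of non-convergence are in Section \ref{sec:examples}. Section \ref{sec:conclusion} concludes, and the appendices contain the proofs.

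\section{Notation} \label{sec:notation}

Let $p\geq 2$. An \emph{index} $e=ij$ is an unordered pair from $\{1,\dots,p\}$, with $i=j$ allowed, so there are $N=p(p+1)/2$ indices. The corresponding entry of a symmetric matrix $\X$ is $x_e$ or $[\X]_e$. The matrix $\B_e$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. The principal submatrix on a set $V$ is $\X_V$. We call a set of matrices \emph{precompact} if it lies in a compact subset of the open cone $\{\X\succ0\}$.

A \emph{graph} is a set $E$ of off-diagonal indices, and $\bar E$ is $E$ together with the $p$ diagonal indices. The graph $E(\X)$ consists of the off-diagonal $e$ with $x_e\neq0$. We write
\[
\pi_E(\X)=(x_e)_{e\in\bar E},\qquad \mc{P}_E=\{\X\succ0: E(\X)\subseteq E\}.
\]
The \emph{degeneracy} $d(E)$ is the largest minimum degree of a subgraph of $E$. The vertices can be ordered so that each has at most $d(E)$ earlier neighbours. Also $d(E)\leq\min\{p-1,\sqrt{2|E|}\}$, and adding an edge raises $d(E)$ by at most one. Densities and null sets refer to Lebesgue measure.

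\section{The $l_0$ Penalized Log-Likelihood Problem} \label{sec:problem}

Let $\Samp\succeq0$ have positive diagonal entries. In the statistical setting $\Samp=\Z^T\Z/n$, where the rows of the $n\times p$ matrix $\Z$ are the observations. For $\lam>0$ and $\X\succ0$ define
\begin{align*}
f(\X)&=-\log\det\X+\tr(\Samp\X),\\
\PLL(\X)&=f(\X)+\lam\|\X\|_0=f(\X)+\lam p+2\lam|E(\X)|.
\end{align*}

The \emph{$e$-line} through $\X$ is the set of positive definite matrices $\X+x\B_e$, $x\in\mathbb{R}$. We call $\X$ \emph{$e$-optimal} if it minimizes $\PLL$ on this line, and a \emph{coordinate-wise minimizer} if it is $e$-optimal for every $e$. On each line $f$ is strictly convex and tends to infinity at both ends, and $\PLL$ is lower semicontinuous, so an $e$-optimal point exists. The penalty is locally constant along the line wherever $x_e\neq0$. Hence
\begin{equation}
\X\text{ is $e$-optimal and }x_e\neq0\quad\Longrightarrow\quad[\X^{-1}]_e=s_e. \label{eq:stationary}
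\end{equation}

\section{The Algorithm} \label{sec:algorithm}

We use the following description of the algorithm in \cite{MH15}, where closed forms for the updates can be found.

\noindent\rule{\columnwidth}{0.05cm}\\*
\textbf{The Cyclic Descent (CD) Algorithm}\\*[-0.25cm]
\rule{\columnwidth}{0.03cm}
\begin{enumerate}
\item[(1)] Choose $\X^0\succ0$ and indices $e_0,e_1,\dots$ such that, for some $M$, every $M$ consecutive terms include all $N$ indices.
\item[(2)] For $k=0,1,\dots$, let $\X^{k+1}$ be an $e_k$-optimal point on the $e_k$-line through $\X^k$.
\end{enumerate}
\rule{\columnwidth}{0.05cm}

Any sequence $\{\X^k\}_k$ obtained in this way is called a \emph{run}. This covers every fixed cyclic order, orders that are reshuffled between sweeps, and every rule for breaking ties. The \emph{diagonal initialization} recommended in \cite{MH15} is $\X^0=\diag(1/s_{11},\dots,1/s_{pp})$. Along a run $\PLL$ is non-increasing, so
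\begin{equation}
f(\X^k)\leq\PLL(\X^k)\leq\PLL(\X^0). \label{eq:monotone}
\end{equation}

\section{Convergence Analysis} \label{sec:convergence}

We say that a run \emph{settles} if there is $\Xd\succ0$ such that:
\begin{itemize}
\item $E(\X^k)=E(\Xd)$ for all large $k$;
\item $\|\X^k-\Xd\|_F\leq C\theta^k$ for some $C<\infty$ and $\theta\in(0,1)$;
\item $\Xd$ is the unique minimizer of $f$ on $\mc{P}_{E(\Xd)}$, and is both a coordinate-wise minimizer and a strict local minimizer of $\PLL$.
\end{itemize}
The first result holds for all inputs.

\begin{theorem} \label{thm:equiv}
For any $\Samp$, $\lam$ and run, the following are equivalent: (a) the run converges; (b) it is bounded and its graph changes finitely often; (c) it settles.
\end{theorem}

\textit{Proof.} See Appendix B.

\vspace{2mm}

In particular, the convergence in \cite[Theorem 5]{MH15} is always linear. Our main theorem removes (A1) and (A2).

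\begin{theorem} \label{thm:main}
Fix $\lam>0$.
\begin{itemize}
\item[(a)] For all $\Samp\succ0$ outside a null set, every run settles.
\item[(b)] If $\Z$ has a density and $n\geq p$, then with probability one every run settles.
\item[(c)] If $\Z$ has a density and $n$ is arbitrary, then with probability one every run that satisfies $d(E(\X^k))\leq n-2$ for infinitely many $k$ settles.
\end{itemize}
\end{theorem}

\textit{Proof.} See Appendix B.

\begin{remark}
The exceptional set does not depend on the initial point, the order or the tie rule, so all three may be chosen using the data. The same is true of $\lam$ if it is selected from a fixed countable grid. The observations need not be Gaussian or independent.
\end{remark}

The proof has two steps. Proposition \ref{prop:limit} shows that a run which leaves a graph infinitely often produces, in the limit, a complete sweep on which $\PLL$ is constant although the graph changes. Proposition \ref{prop:null} shows that such a sweep expresses some $D$ entries of $\Samp$ as smooth functions of only $D-1$ variables.

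By part (c), a run can fail to converge only if all its late graphs contain a subgraph of minimum degree at least $n-1$. The next theorem excludes this by conditions on the population and on $\lam$ alone.

\begin{theorem} \label{thm:high}
Let the rows of $\Z$ be independent $\mc{N}(\mb{0},\bm{\Sigma})$ vectors with $\bm{\Sigma}\succ0$, and let $16\log p\leq n\leq p$. Let $\mb{R}$ be the correlation matrix of $\bm{\Sigma}$, let $\sigma$ be its smallest eigenvalue, and put $T=-\log\det\mb{R}$. Suppose
\begin{equation}
\lam\geq\max\left\{\frac{104\log(p/\sigma)}{n},\ \frac{512\,T}{n^2}\right\}. \label{eq:lambda}
\end{equation}
Then, with probability at least $1-5/p$, every run from the diagonal initialization settles and satisfies $|E(\X^k)|\leq 8T/\lam$ for all $k$.
\end{theorem}

\textit{Proof.} See Appendix B.

\begin{remark}
If $\bm{\Sigma}^{-1}$ has $s$ edges, then $T\leq\min\{p,s\}\log(1/\sigma)$. Indeed, $\det\mb{R}$ is a product of successive conditional variances. Each is at least $\sigma$, and the first in each connected component equals one. So, for $\sigma$ bounded away from zero, (\ref{eq:lambda}) permits $\lam$ of order $(\log p)/n$ whenever $\min\{p,s\}=O(n\log p)$. This is the order of the extended BIC penalty \cite{FD10}. For fixed $\lam$ it permits $s$ of order $n^2$ and $p$ exponential in $n$. No degree, incoherence or minimum signal condition is needed. We have not optimized the constants.
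\end{remark}

\section{Examples of Non-Convergence} \label{sec:examples}

The null set in Theorem \ref{thm:main}, and some lower bound on $\lam$ in Theorem \ref{thm:high}, are both necessary.

\begin{theorem} \label{thm:examples}
\mbox{}
\begin{itemize}
\item[(a)] For every sufficiently small $\lam>0$ there are a $15\times15$ matrix $\Samp\succ0$, an initial point, and a fixed cyclic order visiting each index once per sweep, for which the run is bounded and does not converge. Every update in this run has a unique minimizer.
\item[(b)] For every singular $\Samp$ there is $\lam_0>0$ such that no run converges when $\lam<\lam_0$.
\end{itemize}
\end{theorem}

\textit{Proof.} See Appendix B.

\vspace{2mm}

Part (a) is in the spirit of Powell's cycling examples \cite{Powell73}. Five blocks of three variables are placed on a ring, and the five links between them are switched on and off in turn. The switches approach ties. Inside each block a decaying error alternates in sign, and it makes every switch strictly profitable. No tie ever occurs, so no tie rule can prevent the oscillation.

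\section{Conclusion} \label{sec:conclusion}

For $n\geq p$, exact cyclic descent on the $l_0$-PLL almost surely converges at a linear rate, with no assumption on the iterates and no change to the method. For Gaussian data with $n<p$ it does so with high probability under (\ref{eq:lambda}), although the objective is unbounded below. Convergence for every input is false.

Two questions are left open. We give no bound on the time at which the graph stops changing. For $n<p$, we do not know whether bounded runs whose graphs keep degeneracy at least $n-1$ almost surely converge.

\section*{Appendix A}

We collect some standard facts. For $\X\succ0$ and $\Y=\X^{-1}$,
\begin{equation}
\frac{\det(\X+x\B_{ij})}{\det\X}=
\begin{cases}
1+y_{ii}x & \text{if } i=j,\\
1+2y_{ij}x-\Delta_{ij}x^2 & \text{if } i\neq j,
\end{cases} \label{eq:det}
\end{equation}
where $\Delta_{ij}=y_{ii}y_{jj}-y_{ij}^2>0$. The Hessian of $f$ in the coordinates $x_e$ has entries $\tr(\Y\B_e\Y\B_{e'})$ and is positive definite.

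Call $\Samp$ \emph{completable on $E$} if $\pi_E(\Samp)=\pi_E(\mb{C})$ for some $\mb{C}\succ0$. In that case $\tr(\Samp\X)=\tr(\mb{C}\X)$ on $\mc{P}_E$. Hence $f$ has compact sublevel sets on $\mc{P}_E$, and it has a unique minimizer $\widehat\X$ there, which satisfies \cite{Dempster72,Uhler12}
\begin{equation}
\pi_E(\widehat\X^{-1})=\pi_E(\Samp),\qquad\tr(\Samp\widehat\X)=p. \label{eq:mle}
\end{equation}
The set $\{\pi_E(\mb{C}):\mb{C}\succ0\}$ is open and convex, and its closure contains $\pi_E(\Samp)$ for every $\Samp\succeq0$. The boundary of a convex set is null. So the values $\pi_E(\Samp)$ with $\Samp\succeq0$ not completable on $E$ form a null set.

\section*{Appendix B}

We begin with some compactness properties.

\begin{lemma} \label{lem:compact}
Let $c\in\mathbb{R}$ and let $\mc{K}$ be precompact.
\begin{itemize}
\item[(i)] Every bounded subset of $\{\X\succ0:f(\X)\leq c\}$ is precompact.
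\item[(ii)] The matrices with $f\leq c$ that lie on some $e$-line through a point of $\mc{K}$ form a precompact set.
\item[(iii)] There is $\eps>0$ such that, if $e$ is off-diagonal and $\X\in\mc{K}$ is $e$-optimal, then $x_e=0$ or $|x_e|\geq\eps$.
\item[(iv)] If $e$-optimal matrices $\X_l$ converge to $\X\succ0$ and $E(\X_l)=E(\X)$ for all $l$, then $\X$ is $e$-optimal.
\end{itemize}
\end{lemma}

\textit{Proof.} (i) Since $\tr(\Samp\X)\geq0$, we have $\det\X\geq e^{-c}$. An upper bound on the eigenvalues therefore gives a positive lower bound.

(ii) On an off-diagonal line the free entry is bounded by $\sqrt{x_{ii}x_{jj}}$. On a diagonal line $x>-x_{ii}$, and $f(\X+x\B_{ii})=f(\X)-\log(1+y_{ii}x)+s_{ii}x$ tends to infinity with $x$, uniformly over $\X\in\mc{K}$. Now apply (i).

(iii) By uniform continuity near $\mc{K}$, there is $\eps>0$ such that setting an entry with $0<|x_e|<\eps$ to zero preserves positive definiteness and changes $f$ by less than $2\lam$. This strictly lowers $\PLL$.

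(iv) Let $\X'$ be on the $e$-line through $\X$. Let $\X_l'$ be $\X_l$ with entry $e$ replaced by $x_e'$. Then $\X_l'\to\X'$, $E(\X_l')=E(\X')$, and $\X_l'\succ0$ for large $l$. So $\PLL(\X')=\lim\PLL(\X_l')\geq\lim\PLL(\X_l)=\PLL(\X)$. \qed

\vspace{3mm}

\noindent\textbf{Proof of Theorem \ref{thm:equiv}:} Clearly (c) implies (a). A bounded run is precompact by (\ref{eq:monotone}) and Lemma \ref{lem:compact}(i). For $k\geq M$ every entry has been updated, so by Lemma \ref{lem:compact}(iii) all non-zero off-diagonal entries have modulus at least some $\eps>0$. Each later change of graph is a step of length at least $\eps$. Hence (a) implies (b).

Assume (b), with $E(\X^k)=E$ for $k\geq k_0$. The rate follows from the usual argument for smooth coordinate descent, cf.\ \cite{LT92,HM20}. The closed convex hull of $\{\X^k\}_{k\geq k_0}$ is a compact subset of $\mc{P}_E$. Restrict $f$ to $\mc{P}_E$ and use the orthonormal basis $\B_e/\|\B_e\|_F$, $e\in\bar E$. On the hull, the eigenvalues of the Hessian lie in some interval $[a,b]$ with $a>0$.

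Let $k\geq k_0$ and $f_k=f(\X^k)$. A step with $e_k\notin\bar E$ does not move. A step with $e_k\in\bar E$ makes the corresponding partial derivative zero, by (\ref{eq:stationary}). Therefore $f_k-f_{k+1}\geq\frac a2\|\X^{k+1}-\X^k\|_F^2$. Each partial derivative vanishes at one of $\X^{k+1},\dots,\X^{k+M}$, so
\[
\|\nabla f(\X^k)\|^2\leq Nb^2\Big(\sum_{t=k}^{k+M-1}\|\X^{t+1}-\X^t\|_F\Big)^2\leq\frac{2NMb^2}{a}(f_k-f_{k+M}).
\]
The right side tends to zero. Hence any limit point $\Xd$ is stationary, and is the unique minimizer of $f$ on $\mc{P}_E$. Strong convexity gives
\[
\frac a2\|\X^k-\Xd\|_F^2\leq f_k-f(\Xd)\leq\frac1{2a}\|\nabla f(\X^k)\|^2.
\]
Thus $f_{k+M}-f(\Xd)\leq(1-a^2/(NMb^2))(f_k-f(\Xd))$, and $\X^k\to\Xd$ linearly.

The bound $\eps$ gives $E(\Xd)=E$, and Lemma \ref{lem:compact}(iv) shows that $\Xd$ is a coordinate-wise minimizer. Every $\X\neq\Xd$ near $\Xd$ has $E(\X)\supseteq E$. If $E(\X)=E$, then $f(\X)>f(\Xd)$. Otherwise the penalty rises by at least $2\lam$, while $f$ is continuous. So $\Xd$ is a strict local minimizer. \qed

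\vspace{3mm}

Theorem \ref{thm:main} rests on the fact that the data can be eliminated from the equations of a tie.

\begin{lemma} \label{lem:jump}
For each off-diagonal $e$ there are smooth maps $J_e^+$ and $J_e^-$ on $\{\X\succ0:x_e=0\}$, which move $\X$ along its $e$-line and depend on $\lam$ but \emph{not on $\Samp$}, with the following property. If an $e$-line contains two distinct $e$-optimal points, then one of them, $\X$, has $x_e=0$, and the other is $J_e^+(\X)$ or $J_e^-(\X)$. A diagonal line has only one optimal point.
\end{lemma}

\textit{Proof.} For $\X\succ0$ with $x_e=0$ put
\[
\phi(x)=\log\frac{\det(\X+x\B_e)}{\det\X},\qquad\psi(x)=\phi(x)-x\phi'(x).
\]
By (\ref{eq:det}), $\phi$ is the logarithm of a concave quadratic with one simple root on each side of $0$. Between the roots $\phi''<0$, so $\psi'(x)=-x\phi''(x)$ has the sign of $x$. Also $\psi(0)=0$. At both roots $\psi\to+\infty$, since the pole of $-x\phi'(x)$ dominates the logarithm. Hence $\psi(x)=2\lam$ has exactly one positive solution $x^+(\X)$ and one negative solution $x^-(\X)$. They are smooth in $\X$ by the implicit function theorem. Set $J_e^\pm(\X)=\X+x^\pm(\X)\B_e$.

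By (\ref{eq:stationary}) and strict convexity, any line has at most one optimal point whose free entry is non-zero. This proves the claim for diagonal lines. It also shows that two optimal points must have the form $\X$ and $\X+x\B_e$, with $x_e=0$ and $x\neq0$. Stationarity of the second and equality of the two values of $\PLL$ give
\[
\phi'(x)=2s_e,\qquad-\phi(x)+2s_ex+2\lam=0.
\]
Eliminating $s_e$ yields $\psi(x)=2\lam$. \qed

\vspace{2mm}

A \emph{neutral path} for $\Samp$ is a finite sequence $\X_0,\dots,\X_M\succ0$, with indices $e_0,\dots,e_{M-1}$ that include all $N$ indices, such that:
\begin{itemize}
\item $\X_t$ and $\X_{t+1}$ lie on the same $e_t$-line and are both $e_t$-optimal, for $0\leq t<M$;
\item $\X_1\neq\X_0$.
\end{itemize}
By Lemma \ref{lem:jump}, $E(\X_0)$ and $E(\X_1)$ differ exactly in the edge $e_0$. We call $E(\X_0)\cup\{e_0\}$ the \emph{top graph} of the path.

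\begin{proposition} \label{prop:null}
For each graph $F$ there is a null set $\mc{N}_F\subset\mathbb{R}^{p+|F|}$, depending only on $F$ and $\lam$, such that $\pi_F(\Samp)\in\mc{N}_F$ whenever $\Samp$ has a neutral path with top graph $F$.
\end{proposition}

\textit{Proof.} The \emph{type} of a path consists of $M$, the indices $e_t$, and the signs ($+$, $-$ or $0$) of all entries of all $\X_t$. There are countably many types, so it suffices to treat one.

Let $\mb{W}$ be the one of $\X_0,\X_1$ whose entry $e_0$ is zero. It lies in $\mc{P}_{F\setminus\{e_0\}}$, which is an open subset of a space of dimension $p+|F|-1$. By Lemma \ref{lem:jump}, $\X_0$ is $\mb{W}$ or $J_{e_0}^\pm(\mb{W})$. Likewise, $\X_{t+1}$ is obtained from $\X_t$ by doing nothing, by setting entry $e_t$ to zero, or by applying $J_{e_t}^+$ or $J_{e_t}^-$. The type determines each of these choices, and none of the operations involves $\Samp$.

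Apply the same operations to a variable $\mb{W}\in\mc{P}_{F\setminus\{e_0\}}$. Entries that are zero in the type are then identically zero, so each $J_e^\pm$ is applied to a matrix whose entry $e$ is zero. The set $\mc{O}$ of those $\mb{W}$ for which every zeroing preserves positive definiteness is open. We obtain smooth maps $\Phi_t$ on $\mc{O}$, independent of $\Samp$, such that $\X_t=\Phi_t(\mb{W})$ for every path of this type.

For each $e\in\bar F$ there is a time $t(e)$, determined by the type, at which $\X_{t(e)}$ is $e$-optimal and has non-zero entry $e$. For $e=e_0$ it is $0$ or $1$. For any other $e\in\bar F$ take the first $t$ with $e_t=e$. At that time entry $e$ still has its value in $\X_0$, which is non-zero. By (\ref{eq:stationary}),
\[
\pi_F(\Samp)=\big([\Phi_{t(e)}(\mb{W})^{-1}]_e\big)_{e\in\bar F}.
\]
The right side is a smooth map from an open subset of $\mathbb{R}^{p+|F|-1}$ to $\mathbb{R}^{p+|F|}$, so its image is null. \qed

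\begin{proposition} \label{prop:limit}
Suppose $\Samp$ is completable on $E$ and has no neutral path with $E(\X_0)=E$. Then every run with $E(\X^k)=E$ for infinitely many $k$ settles.
\end{proposition}

\textit{Proof.} By (\ref{eq:monotone}) and Appendix A, the iterates with graph $E$ form a precompact set. By Theorem \ref{thm:equiv} it suffices to show that the graph is eventually $E$. Suppose not. Then there are $k_l\to\infty$, $k_l\geq M$, with
\[
E(\X^{k_l})=E\neq E(\X^{k_l+1}).
\]
Consecutive iterates share a line. Applying Lemma \ref{lem:compact}(ii) $M$ times, forwards and backwards, shows that all $\X^{k_l+t}$ with $|t|\leq M$ lie in one precompact set. For $0\leq t\leq M$, every entry of $\X^{k_l+t}$ received its value in one of the preceding $M$ steps. By Lemma \ref{lem:compact}(iii), its non-zero off-diagonal entries have modulus at least some $\eps>0$ independent of $l$.

Pass to a subsequence on which, for each $0\leq t\leq M$, the index $e_t'=e_{k_l+t}$ and the graph $E(\X^{k_l+t})$ do not depend on $l$, and $\X^{k_l+t}\to\X_t\succ0$. The bound $\eps$ shows that the graphs are preserved in the limit. Therefore $\PLL(\X_t)=\lim_l\PLL(\X^{k_l+t})$. Since $\PLL(\X^k)$ is monotone, this value is the same for all $t$.

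The limits $\X_t$ and $\X_{t+1}$ share an $e_t'$-line, and $\X_{t+1}$ is $e_t'$-optimal by Lemma \ref{lem:compact}(iv). As the two have the same objective value, $\X_t$ is $e_t'$-optimal too. Lastly, $E(\X_0)=E\neq E(\X_1)$. So the limits form a neutral path, which is a contradiction. \qed

\vspace{2mm}

The completability statement in the next lemma is known \cite{GS18}. We include the short proof because we also need the density.

\begin{lemma} \label{lem:density}
If $\Z$ has a density and $d(F)\leq n-1$, then $\pi_F(\Samp)$ has a density, and $\Samp$ is almost surely completable on $F$.
\end{lemma}

\textit{Proof.} Order the vertices so that the set $V_i$ of earlier neighbours of $i$ has at most $n-1$ elements. Split $\pi_F(\Samp)$ into the groups $(s_{ii},(s_{ij})_{j\in V_i})$. Group $i$ depends only on the columns $\mb{z}_1,\dots,\mb{z}_i$ of $\Z$. Its derivative in $\mb{z}_i$ has rows $2\mb{z}_i^T/n$ and $\mb{z}_j^T/n$, $j\in V_i$. There are at most $n$ of these, so they are linearly independent for $\Z$ outside a closed null set. There the block triangular Jacobian of $\Z\mapsto\pi_F(\Samp)$ has full row rank, and the map is locally a projection in suitable smooth coordinates. Hence preimages of null sets are null. The second claim follows from Appendix A. \qed

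\vspace{3mm}

\noindent\textbf{Proof of Theorem \ref{thm:main}:} (a) By Fubini's theorem, the set of $\Samp$ with $\pi_F(\Samp)\in\mc{N}_F$ for some $F$ is null. Outside it there is no neutral path, by Proposition \ref{prop:null}. A matrix $\Samp\succ0$ is completable on every graph, and every run visits some graph infinitely often. So Proposition \ref{prop:limit} applies.

(b) For $n\geq p$, Lemma \ref{lem:density} applied to the complete graph shows that $\Samp$ has a density and is almost surely positive definite. Apply (a).

(c) By Lemma \ref{lem:density}, almost surely $\Samp$ is completable on $F$ and $\pi_F(\Samp)\notin\mc{N}_F$ for every $F$ with $d(F)\leq n-1$. The run visits some graph $E$ with $d(E)\leq n-2$ infinitely often. A neutral path with $E(\X_0)=E$ would have a top graph of degeneracy at most $n-1$, which Proposition \ref{prop:null} excludes. Apply Proposition \ref{prop:limit}. \qed

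\vspace{3mm}

For Theorem \ref{thm:high} we bound the gain of a graph over the diagonal fit,
\[
\Gamma_E=p+\sum_i\log s_{ii}-\inf_{\mc{P}_E}f.
\]
Let $\Prob_0$ be the law under which the entries of $\Z$ are independent $\mc{N}(0,1)$ variables. For $\eta\in(0,1)$ define the event
\[
\mc{G}=\big\{s_{ii}\leq1/\eta\text{ for all }i,\ \ \det\Samp_V\geq\eta^{|V|}\text{ whenever }|V|\leq n-2\big\}.
\]
The next proof tilts the distribution to the maximum likelihood estimate, as in saddlepoint approximations \cite{BC79}. The graph need not be decomposable.

\begin{lemma} \label{lem:tail}
Let $|E|=m\geq1$ and $d=d(E)\leq n-2$. For every $\tau\geq0$,
\[
\Prob_0(\{\Gamma_E\geq\tau\}\cap\mc{G})\leq n^{5m/2}\eta^{-6m}e^{-(n-d-2)\tau/2}.
\]
\end{lemma}

\textit{Proof.} Isolated vertices cancel in $\Gamma_E$. Discard them, leaving $q\leq2m$ vertices. Order these so that the set $V_i$ of earlier neighbours of $i$ has size $d_i\leq d$; note that $\sum_id_i=m$. Let $\mc{G}'\supseteq\mc{G}$ be the event that $\det\Samp_{V_i}\geq\eta^{d_i}$ for all $i$.

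Fix $\X\in\mc{P}_E$, and let $\Prob_\X$ be the law with independent $\mc{N}(\mb{0},\X^{-1})$ rows. Given the earlier columns, $\mb{z}_i$ is Gaussian with covariance $c_i\mb{I}_n$, where
\begin{equation}
c_i\leq[\X^{-1}]_{ii},\qquad\prod_ic_i=\det\X^{-1}. \label{eq:condvar}
\end{equation}
So $(s_{ij})_{j\in V_i}$ is conditionally Gaussian with covariance $(c_i/n)\Samp_{V_i}$. Given this vector as well, $s_{ii}$ is a constant plus $c_i/n$ times a non-central $\chi^2$ variable with $n-d_i\geq2$ degrees of freedom. Such a variable has density at most $1/2$, being a mixture of convolutions with $\chi_2^2$. The event $\det\Samp_{V_i}\geq\eta^{d_i}$ depends only on the earlier columns. On it, the conditional density of $(s_{ii},(s_{ij})_{j\in V_i})$ is therefore at most $(2\pi\eta)^{-d_i/2}(n/c_i)^{1+d_i/2}$. By successive conditioning, the measure $\Prob_\X(\{\pi_E(\Samp)\in\cdot\}\cap\mc{G}')$ has a density bounded by the product of these numbers.

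The ratio $d\Prob_0/d\Prob_\X=\exp\{\frac n2(f(\X)-f(\mb{I}))\}$ depends on the data only through $v=\pi_E(\Samp)$. Hence $\Prob_0(\{\pi_E(\Samp)\in\cdot\}\cap\mc{G}')$ has a density $g_0$ such that, for almost every $v$,
\begin{equation}
g_0(v)\leq e^{\frac n2(f(\X)-f(\mb{I}))}(2\pi\eta)^{-m/2}\prod_i(n/c_i)^{1+d_i/2}. \label{eq:tilt}
\end{equation}
The right side is continuous in $\X$. Using a countable dense set of $\X$, we see that for almost every $v$, (\ref{eq:tilt}) holds for all $\X\in\mc{P}_E$ at once.

By Appendix A, for almost every attainable $v$ we may thus take $\X$ to be the minimizer $\widehat\X$. By (\ref{eq:mle}) and (\ref{eq:condvar}), this choice gives
\[
\frac{c_i}{v_{ii}}\leq1,\qquad\prod_i\frac{c_i}{v_{ii}}=e^{-\Gamma_E},\qquad
f(\widehat\X)-f(\mb{I})=-\Gamma_E+\sum_i(1+\log v_{ii}-v_{ii})\leq-\Gamma_E.
\]
On $\mc{G}$, $v$ lies in the box $\eta\leq v_{ii}\leq1/\eta$, $|v_{ij}|\leq1/\eta$, whose volume is at most $2^m\eta^{-m-q}$. In this box (\ref{eq:tilt}) gives
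\[
g_0(v)\leq(2\pi\eta)^{-m/2}(n/\eta)^{q+m/2}e^{-(n-d-2)\Gamma_E/2}.
\]
Integrating over the part where $\Gamma_E\geq\tau$ yields at most $n^{q+m/2}\eta^{-2m-2q}e^{-(n-d-2)\tau/2}$. Now use $q\leq2m$. \qed

\vspace{3mm}

\noindent\textbf{Proof of Theorem \ref{thm:high}:} Rescaling the variables changes $\PLL$ by a constant and maps runs to runs, preserving graphs and the diagonal initialization. So assume $\bm{\Sigma}=\mb{R}$, and write $\Prob$ for the law of the data. Put
\[
\Lambda=\log(p/\sigma),\qquad\eta=\sigma/p^3,\qquad m=\lfloor8T/\lam\rfloor+1.
\]
We have $n\geq16\log2>8$, so (\ref{eq:lambda}) gives $m\leq n^2/64+1\leq n^2/32$. Every graph with at most $m$ edges therefore has $d(E)\leq n/4$, and $d(E)+2\leq n/2$.

Let $\mc{B}$ be the event that $\Gamma_E\geq2\lam m$ for some graph with exactly $m$ edges. If an iterate has $m$ edges, then $\PLL(\X^k)\leq\PLL(\X^0)$ shows that $\mc{B}$ occurs. The number of edges starts at zero and changes by at most one per step. Outside $\mc{B}$ it therefore stays at most $m-1\leq8T/\lam$, and Theorem \ref{thm:main}(c) applies. (Descent is also used to limit the support in \cite[Lemma 6]{HM20}, where the loss is non-negative.) It remains to show that $\Prob(\mc{B})\leq5/p$.

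\vspace{1mm}

(i) \emph{The event $\mc{G}$.} Let $|V|=l\leq n-2$. By Bartlett's decomposition, $\det\Samp_V/\det\mb{R}_V$ is a product of independent variables $\chi^2_{n-i+1}/n$, $1\leq i\leq l$. Since $\mathbb{E}[1/\chi_\nu^2]=1/(\nu-2)$, we get $\mathbb{E}[1/\det\Samp_V]\leq(n/\sigma)^l$. Markov's inequality gives $\Prob(\det\Samp_V<\eta^l)\leq p^{-2l}$, and also $\Prob(s_{ii}>1/\eta)\leq\eta$. Hence
\[
\Prob(\mc{G}^c)\leq(1+p^{-2})^p-1+p\eta\leq3/p.
\]

(ii) \emph{The likelihood ratio.} Let $1+a_i$ be the eigenvalues of $\mb{R}$, so that $\sum_ia_i=0$. Put $\alpha=\max\{1,\max_ia_i\}$, so that $|a_i|\leq\alpha$. Then
\[
T=\sum_i\big(a_i-\log(1+a_i)\big)\geq\frac{\sum_ia_i^2}{2(1+\alpha)}\geq\frac{\sum_ia_i^2}{4\alpha}.
\]
In particular, $\alpha=1$ or $\alpha\leq4T$. Under $\Prob$, the variable $\ell=\log(d\Prob/d\Prob_0)$ equals $nT/2+\frac12\sum_ia_iQ_i$, where the $Q_i$ are independent $\chi_n^2$ variables. Take $\beta=1/(2\alpha)$. Since $-\log(1-x)\leq x+x^2$ for $|x|\leq1/2$,
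\[
\mathbb{E}e^{\beta\ell}=e^{\beta nT/2}\prod_i(1-\beta a_i)^{-n/2}\leq e^{3\beta nT/2}.
\]
With $\ell_0=2nT+2\log p$ we obtain
\[
\Prob(\ell>\ell_0)\leq e^{-(nT/4+\log p)/\alpha}\leq\max\{1/p,e^{-n/16}\}=1/p.
\]

(iii) \emph{The union bound.} There are at most $p^{2m}$ graphs with $m$ edges. Also $\log n\leq\log p\leq\Lambda$ and $\log(1/\eta)\leq3\Lambda$. Lemma \ref{lem:tail} with $\tau=2\lam m$ gives
\[
\Prob(\mc{B}\cap\mc{G}\cap\{\ell\leq\ell_0\})\leq e^{\ell_0}\Prob_0(\mc{B}\cap\mc{G})\leq\exp\{2nT+25m\Lambda-n\lam m/2\}.
\]
The choice of $m$ gives $n\lam m/4\geq2nT$, and (\ref{eq:lambda}) gives $n\lam m/4\geq26m\Lambda$. So the last bound is at most $1/p$. Adding the three bounds completes the proof. \qed

\vspace{3mm}

For Theorem \ref{thm:examples} we first construct the blocks. Let $\Samp_0$ be the $3\times3$ matrix with unit diagonal and all off-diagonal entries $u=-1/4$. It is positive definite, and $\K^\bullet=\Samp_0^{-1}$ has off-diagonal entries $2/5$. Put $f_0(\K)=-\log\det\K+\tr(\Samp_0\K)$.

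\begin{lemma} \label{lem:block}
There are $\mu\in(0,1)$ and an ordering of the six indices, beginning with a diagonal index $jj$, with the following property. Let $\Psi$ be one sweep of exact coordinate minimization of $f_0$ in this order, and let $h(\K)=1/[\K^{-1}]_{jj}$. Then there is a sequence $\K_t\to\K^\bullet$, defined for large $t$, such that
\[
\K_{t+5}=\Psi(\K_t),\qquad\eps_t:=h(\K_t)-1=(-\mu)^t+o(\mu^t).
\]
\end{lemma}

\textit{Proof.} First use the order $11,22,33,12,23,13$. Write the $6\times6$ Hessian of $f_0$ at $\K^\bullet$ as $\mb{H}=\mb{H}_L+\mb{H}_U$, where $\mb{H}_U$ is the strictly upper triangular part. The sweep is smooth near $\K^\bullet$, and its derivative is the Gauss--Seidel matrix $-\mb{H}_L^{-1}\mb{H}_U$. Since $\mb{H}\succ0$, all eigenvalues of this matrix have modulus less than one. They are the roots of $P(\zeta)=\det(\zeta\mb{H}_L+\mb{H}_U)$.

We have $P(0)=0$. The only non-zero cofactor of $\mb{H}_U$ is in position $(6,1)$, so
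\begin{align*}
P'(0)&=-H_{12}H_{23}H_{34}H_{45}H_{56}H_{61}\\
&=-u^2\cdot u^2\cdot2u^2\cdot2u(1+u)\cdot2u(1+u)\cdot2u=-16u^9(1+u)^2>0.
\end{align*}
As $P(\zeta)\to+\infty$ when $\zeta\to-\infty$, there is an eigenvalue $-\rho$ with $0<\rho<1$. Let $\bm{\xi}$ be a real eigenvector, viewed as a symmetric matrix.

Suppose the three diagonal entries of $\bm{\xi}$ vanish. The first three rows of $(-\rho\mb{H}_L+\mb{H}_U)\bm{\xi}=\mb{0}$ then read
\[
2u\begin{bmatrix}1&u&1\\1&1&u\\u&1&1\end{bmatrix}\begin{bmatrix}\xi_{12}\\\xi_{23}\\\xi_{13}\end{bmatrix}=\mb{0}.
\]
The matrix is invertible, so $\bm{\xi}=\mb{0}$, which is impossible. Thus $\xi_{jj}\neq0$ for some $j$. Rotate the order so that it begins with $jj$, and let $\Psi$ be the resulting sweep, with derivative $\mb{G}$ at $\K^\bullet$. Started at $\bm{\xi}$, the linearized iteration multiplies one entry at a time by $-\rho$. So multiplying the entries of $\bm{\xi}$ that precede $jj$ by $-\rho$ gives an eigenvector of $\mb{G}$, with the same eigenvalue and the same entry $jj$. We again call it $\bm{\xi}$.

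Next, for any real $c$ we find an orbit of $\Psi$ of the form
\begin{equation}
\K^{(s)}=\K^\bullet+c(-\rho)^s\bm{\xi}+\mb{v}_s,\qquad\mb{v}_s=o(\rho^s), \label{eq:orbit}
\end{equation}
by the Lyapunov--Perron method. Choose $\theta\in(\rho^2,\rho)$ that is not the modulus of an eigenvalue of $\mb{G}$. Let $\bm{\Pi}_-$ and $\bm{\Pi}_+$ be the spectral projections for the moduli below and above $\theta$. Then $\|\mb{G}^l\bm{\Pi}_-\|=O(\theta^l)$ for $l\geq0$, and $\|\mb{G}^l\bm{\Pi}_+\|=O(\theta^l)$ for $l<0$, the inverse being taken on the range of $\bm{\Pi}_+$. Given a sequence $\mb{v}$, put $\mb{Q}_l=\Psi(\K^{(l)})-\K^\bullet-\mb{G}(\K^{(l)}-\K^\bullet)$, and consider the equation
\[
\mb{v}_s=\sum_{l=s_0}^{s-1}\mb{G}^{s-1-l}\bm{\Pi}_-\mb{Q}_l-\sum_{l\geq s}\mb{G}^{s-1-l}\bm{\Pi}_+\mb{Q}_l,\qquad s\geq s_0.
\]
On the unit ball of the norm $\sup_{s\geq s_0}\theta^{-s}\|\mb{v}_s\|$, the remainder $\mb{Q}_l$ is $O(\rho^{2l})$ and has Lipschitz constant $O(\rho^l)$ in $\mb{v}_l$. The right side therefore has norm $O((\rho^2/\theta)^{s_0})$ and Lipschitz constant $O(\rho^{s_0})$. For large $s_0$ it is a contraction of the ball. Its fixed point satisfies $\mb{v}_{s+1}=\mb{G}\mb{v}_s+\mb{Q}_s$, which says that $\K^{(s+1)}=\Psi(\K^{(s)})$. This proves (\ref{eq:orbit}).

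The first update of a sweep adds $1-h(\K)$ to entry $jj$, and no other update changes that entry. Hence
\[
h(\K^{(s)})-1=[\K^{(s)}-\K^{(s+1)}]_{jj}=c(1+\rho)\xi_{jj}(-\rho)^s+o(\rho^s).
\]
Put $\mu=\rho^{1/5}$. For $i=0,\dots,4$ take the orbit with $c(1+\rho)\xi_{jj}=(-\mu)^i$, and set $\K_{5s+i}=\K^{(s)}$. \qed

\vspace{3mm}

\noindent\textbf{Proof of Theorem \ref{thm:examples}:} (a) For small $\gamma>0$ put
\[
A=1+\gamma,\qquad w=\gamma A,\qquad r=\frac{\sqrt w}{A-w},\qquad g(\kappa)=\max_{x^2<\kappa}\{\log(1-x^2/\kappa)-2rx\}.
\]
The function $g$ is strictly increasing. The maximizer is $x=-\sqrt{W(\kappa)}$, where $\sqrt W=r(\kappa-W)$. Thus $W(A)=w$, and $W'=2W/(\kappa+W)=O(\gamma)$ on $[1/2,2]$. Set
\[
2\lam=g(A)=\log(1-\gamma)+\frac{2\gamma}{1-\gamma}=\gamma+O(\gamma^2).
\]
Every sufficiently small $\lam>0$ arises in this way.

Split the $15$ variables into five blocks of three, labelled modulo $5$. Call variable $j$ of each block its \emph{port}, and call the entry between the ports of adjacent blocks a \emph{link}. Let $\Samp$ have diagonal blocks $\Samp_0$, links $r$, and all other entries zero. For small $\gamma$ it is positive definite.

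In \emph{round} $t$ we update the link between blocks $t+1$ and $t+2$, and then block $t$ in the order of Lemma \ref{lem:block}. If $5$ divides $t$, we then update all entries between blocks that are not links. Any five consecutive rounds visit each index once.

We prescribe a sequence and then check that it is a run. Entries within blocks are updated by minimizing $f$. The link of round $t$ is updated by minimizing $f$ when $t$ is even, giving a value $-\sqrt{w_t}$, and is set to zero when $t$ is odd. All other entries stay zero. We start just before a large round $t_0$. For $t_0-5\leq s<t_0$, block $s$ is initially $\K_s+b_s\B_{jj}$ with $b_s=\gamma$. The link of round $s$ is initially $-\sqrt{w_s}$ with $w_s=w$ if $s$ is even, and zero if $s$ is odd.

\vspace{1mm}

(i) \emph{The recursion.} Let $a_t$ be the value of $h$ at block $t$ after round $t$. Eliminating the ten non-port variables by a Schur complement leaves a $5\times5$ matrix, with the latest values $a_s$ on its diagonal and the links off it.

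When block $t$ is updated, the non-zero links are those of the even rounds among $t-4,\dots,t$. So its connected component contains exactly one other block, which is $t-1$ for even $t$ and $t+1\equiv t-4$ for odd $t$. As a function of the block $\mb{C}$ being updated, $f$ equals $f_0(\mb{C}-b_t\B_{jj})$ plus a constant, where
\[
b_t=\begin{cases}w_{t-2}/a_{t-1}&\text{if $t$ is even},\\ w_{t-1}/a_{t-4}&\text{if $t$ is odd}.\end{cases}
\]
The first update overwrites entry $jj$. The block therefore changes from $\K_{t-5}+b_{t-5}\B_{jj}$ to $\K_t+b_t\B_{jj}$, and
\[
a_t=1+\eps_t+b_t.
\]
Similarly, as a function of the link $x$ of round $t$, $f$ equals $-\log(\kappa_t-x^2)+2rx$ plus a constant, where
\[
\kappa_t=\begin{cases}a_{t-4}\,(a_{t-3}-w_{t-4}/a_{t-2})&\text{if $t$ is even},\\ (a_{t-4}-w_{t-1}/a_{t-5})\,a_{t-3}&\text{if $t$ is odd}.\end{cases}
\]
In particular, $w_t=W(\kappa_t)$ for even $t$.

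\vspace{1mm}

(ii) \emph{Estimates.} Take $\gamma$ small and then $t_0$ large. The implied constants below do not depend on $\gamma$, $t_0$ or $t$. We claim that, for $s\geq t_0-5$,
\begin{equation}
|b_s-\gamma|\leq\gamma^{1/3}\mu^s,\qquad|w_s-w|\leq\gamma^{2/3}\mu^s\quad(\text{the latter for even }s). \label{eq:induction}
\end{equation}
This holds initially. Assume it for $s<t$. Then $a_s=A+\eps_s+O(\gamma^{1/3}\mu^s)$, and each quotient $w_s/a_{s'}$ in (i) equals $\gamma+O(\gamma^{2/3}\mu^t)$. This gives the first bound at $t$. Since $A-\gamma=1$, it also gives
\begin{equation}
\kappa_t-A=\eps_{t-4}+\eps_{t-3}+O(\gamma^{1/3}\mu^t+\mu^{2t}). \label{eq:kappa}
\end{equation}
Hence $w_t-w=W(\kappa_t)-W(A)=O(\gamma\mu^t)$ for even $t$, which completes the induction.

Let $\mb{D}$ be block diagonal with five blocks $\Samp_0$. For large $t_0$, (\ref{eq:induction}) and $\K_t\to\K^\bullet$ show that every matrix in the sequence, including those within a round, has the form
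\begin{equation}
\X=\mb{D}^{-1}-\sqrt w\sum_{\text{non-zero links }e}\B_e+O(\gamma). \label{eq:near}
\end{equation}
In particular, each is positive definite, so the sequence is well defined and bounded.

\vspace{1mm}

(iii) \emph{Each update is the unique minimizer of $\PLL$ on its line.} This is immediate for diagonal entries. There are three other cases.

$\mb{[C_1]:}$ Links. By Lemma \ref{lem:block}, $\eps_{t-4}+\eps_{t-3}=(1-\mu)(-\mu)^{t-4}+o(\mu^t)$. So (\ref{eq:kappa}) shows that $\kappa_t-A$ has the sign of $(-1)^t$. The largest decrease of $f$ relative to a zero link is $g(\kappa_t)$. It is strictly greater than $2\lam$ for even $t$ and strictly smaller for odd $t$, as required.

$\mb{[C_2]:}$ Off-diagonal entries within a block. The minimizer of $f$ is close to $2/5$, and the curvature of $f$ near it is bounded below, by (\ref{eq:near}). By convexity, the value zero is either infeasible or raises $f$ by at least a positive constant independent of $\gamma$. This exceeds $2\lam=O(\gamma)$.

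$\mb{[C_3]:}$ The remaining entries $e$, for which $s_e=x_e=0$. By (\ref{eq:det}), the largest possible decrease of $f$ is $\log(1+y_e^2/\Delta_e)$. Inverting (\ref{eq:near}) gives
\[
\Y=\mb{D}+\sqrt w\sum_{\text{non-zero links }e'}\mb{D}\B_{e'}\mb{D}+O(\gamma).
\]
Either $e$ joins two blocks with no non-zero link, or one of its ends is not a port. So $|y_e|\leq\sqrt\gamma/4+O(\gamma)$ and $\Delta_e=1+O(\gamma)$. The decrease is at most $\gamma/16+O(\gamma^{3/2})<2\lam$, and zero is the unique minimizer.

The sequence is therefore a bounded run. Each link is visited every five rounds, so it alternates between zero and values tending to $-\sqrt w$. Hence the run does not converge.

\vspace{2mm}

(b) Consider the finitely many graphs $E$ for which $f$ has a minimizer $\X_E$ on $\mc{P}_E$. Since $\Samp$ is singular, $\X_E^{-1}\neq\Samp$. So $f$ can be lowered from $\X_E$ by some $\delta_E>0$ along one coordinate line. If $2\lam<\min_E\delta_E$, then no $\X_E$ is a coordinate-wise minimizer of $\PLL$. No run can settle, and by Theorem \ref{thm:equiv} none converges. \qed

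\end{document}
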